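# NP-HARDNESS OF TRACKING PROBLEMS GOVERNED BY THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the obstacle problem on the unit cube, for the heat operator in space dimension $n\ge1$ and for the Laplacian in dimension $n\ge2$. The cost is of quadratic tracking type, the control is unconstrained, the obstacle is $0$ and the load is $-1$. Only the target varies. We prove that it is NP-hard to compute the optimal value within $1/m$ for step function targets of mesh $1/m$ bounded by $m$. This remains true when a fixed quadratic penalty on the reaction is added, as in the variational inequality approach to state constraints. For a linear penalty there is an exact threshold. The problem is NP-hard if the weight of this penalty is below the Tikhonov parameter. Otherwise its only local minimizer is the solution of a strictly convex state constrained problem.

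**Subject classification:** 49J40, 49M41, 68Q17, 90C33

**Key words:** obstacle problem, state constraints, global optimization, NP-hardness

## 1. Introduction

Optimal control of the obstacle problem goes back to Mignot [13] and Mignot and Puel [14]; see also Barbu [3]. Its local theory is well developed. There are directional derivatives for evolution problems [4, 6], second order conditions [8] and Newton derivatives [9].

Less is known about global solutions. The elliptic tracking problem reduces to a convex one if the target lies below the obstacle [13] or if the obstacle is subharmonic [8]. A sufficient test for global optimality is given in [1], and solutions are not unique for suitable data [7]. In finite dimensions, bilevel linear programming is strongly NP-hard [12]. Proofs of that kind store a combinatorial problem in the matrices, and so do not apply to a fixed differential operator.

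Neittaanmäki and Tiba [17] replaced a convex state constrained problem by an unconstrained one, governed by a variational inequality whose reaction is penalized. They proved convergence and found cases in which the two problems are equivalent. They also observed that their gradient method may miss the global optimum, since convexity is lost. This raises two questions: which penalties give equivalence, and how serious is the loss of convexity for the others? We answer both for the following model.

Let $\Omega=(0,1)^n$. We treat two cases together.

* *Parabolic case:* $n\ge1$, $Q=(0,1)\times\Omega$, $L=\partial_t-\Delta$, and $Y$ is the space of $y\in L^2(0,1;H^2\cap H^1_0)\cap H^1(0,1;L^2)$ with $y(0)=0$.
* *Elliptic case:* $n\ge2$, $Q=\Omega$, $L=-\Delta$, $Y=H^2\cap H_0^1$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(Q)$, and $\|\cdot\|_*$ for the norm of $L^2(0,1;H^{-1})$, respectively $H^{-1}$. For every $u\in L^2(Q)$ there is a unique pair $y\in Y$, $w\in L^2(Q)$, the state and the reaction, such that

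$$Ly=u-1+w,\qquad y\ge0,\quad w\ge0,\quad yw=0\qquad\text{a.e. in }Q;\tag{1.1}$$

see [3, 5]. Fix rational numbers $\alpha>0$ and $k,\nu,\mu\ge0$. For a target $y_d\in L^2(Q)$ consider

$$\text{Minimize }\ J(u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2+k\|w\|_{L^1(Q)}+\tfrac\nu2\|w\|^2+\tfrac\mu2\|w\|_*^2\tag{VI}$$

over $u\in L^2(Q)$. For $k=\nu=\mu=0$ this is the classical tracking problem. The corresponding state constrained problem is

$$\text{Minimize }\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad y\in Y,\ \ Ly=u-1,\ \ y\ge0.\tag{P}$$

It is strictly convex and $u=1$ is admissible, so it has a unique solution $u^*$.

We show that (VI) is equivalent to (P) if $k\ge\alpha$, and that its value is NP-hard to compute with inverse polynomial accuracy if $k<\alpha$. The idea is as follows. Once the control is eliminated, the state behaves on each line parallel to the $x_1$-axis like a beam that is rewarded for contact with an obstacle. The target lets us choose this obstacle freely. The beam can follow only one face of a small roof, so a roof stores a sign. A second independent variable transports the signs, and the bending energy couples them.

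Section 2 states the results and eliminates the control. In Section 3 we construct a target from a planar graph, and in Section 4 we estimate the cost. Section 5 discusses the classical problem and the method of [17].

## 2. The main result

A *target of size $m$* is a function that is constant on each cell of the uniform grid of mesh $1/m$ in $Q$, with values in $[-m,m]\cap m^{-1}\mathbb Z$. It is given by the list of its values.

**Theorem 2.1.** *In both the parabolic and the elliptic case the following holds.*

(i) *If $k\ge\alpha$, then for every $y_d\in L^2(Q)$ the solution $u^*$ of* (P) *is the global minimizer of $J$ and its only local minimizer.*

(ii) *If $k<\alpha$, it is NP-hard to compute, given $m$ and a target of size $m$, a number within $1/m$ of $\inf J$.*

From now on $C$ denotes positive constants depending only on $n,\alpha,k,\nu,\mu$. For a set $S$ of vertices of a graph $G$ put

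$$\kappa(S)=\#\{\text{edges with both ends in }S\}-\#S .$$

Deleting from $S$ one end of such an edge does not increase $\kappa$. Hence $\min\kappa=-\iota(G)$, where $\iota(G)$ is the largest size of an independent set. Part (ii) is a consequence of the next result.

**Theorem 2.2.** *Let $k<\alpha$, and let $G$ be a simple planar graph with $N$ vertices, none of them isolated. One can compute in polynomial time a piecewise polynomial target $y_d\in C^1(\overline Q)$ and rational numbers $J_0$ and $\Gamma>0$, with $\|y_d\|_{C^1}+\Gamma^{-1}\le CN^C$, such that*

$$|\inf J-J_0+\Gamma\,\iota(G)|\le\Gamma/8 .\tag{2.1}$$

*If $Q$ is two-dimensional, then $J$ has moreover $2^N$ distinct local minimizers $u_S$, one for each set $S$ of vertices, with*

$$|J(u_S)-J_0-\Gamma\kappa(S)|\le\Gamma/8 .\tag{2.2}$$

We first eliminate the control. Similar arguments appear in [17, §3] and [8].

**Lemma 2.3.** *Let $y\in Y$ and $w\in L^2(Q)$ be nonnegative with $yw=0$. They are the state and the reaction of $u=Ly+1-w$, and*

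$$J(u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|Ly+1\|^2+\int_Q\Big(\tfrac{\alpha+\nu}2w^2-(\alpha-k)w\Big)+\tfrac\mu2\|w\|_*^2 .\tag{2.3}$$

*Proof.* The first claim is uniqueness in (1.1). Since $Ly=0$ a.e. on $\{y=0\}$, we have $(Ly,w)=0$. Thus $\|u\|^2=\|Ly+1\|^2-2\int_Q w+\|w\|^2$. □

For $k<\alpha$ put

$$w_0=\frac{\alpha-k}{\alpha+\nu}\in(0,1],\qquad W=\frac{(\alpha-k)^2}{2(\alpha+\nu)} .$$

The integral in (2.3) is at least $-W|\{y=0\}|$. It equals $-W|Z|$ if $w=w_01_Z$ with $Z\subset\{y=0\}$. So contact is rewarded, as in adhesive obstacle problems [15].

*Proof of Theorem 2.1, given Theorem 2.2.* (i) For $0\le\vartheta\le1$ the control $u+\vartheta w$ has state $y$ and reaction $(1-\vartheta)w$. If $k\ge\alpha$ and $w\ne0$, its cost decreases strictly in $\vartheta$, by (2.3). The controls with zero reaction are the admissible controls of (P), and on them $J$ is the cost of (P). Hence $J(u)\ge J(u+w)\ge J(u^*)$. A local minimizer of $J$ has $w=0$. It is therefore a local minimizer of the convex problem (P), and equals $u^*$.

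(ii) Computing $\iota(G)$ for planar graphs is NP-hard [11], and isolated vertices can be removed. Take $y_d$ from Theorem 2.2. The number $(2\inf J)^{1/2}$ is a $1$-Lipschitz function of $y_d\in L^2(Q)$. Also $\inf J\le J(0)\le CN^C$, because $u=0$ gives $y=0$ and $w=1$. So for a suitable $m\le CN^C$ with $1/m\le\Gamma/8$, sampling and rounding $y_d$ gives a target of size $m$ and changes $\inf J$ by at most $\Gamma/8$. A number within $1/m$ of the new infimum is within $3\Gamma/8$ of $J_0-\Gamma\iota(G)$. It determines $\iota(G)$. □

## 3. Construction of the target

Let $k<\alpha$, and let $G$ have $N$ vertices and $N'\le3N$ edges. We use the integer $q=C_0N^{C_0}$, where the constant $C_0$ is so large that the finitely many inequalities of the form $CN^C\le q$ needed below hold. Put

$$d=q^{-4},\qquad \eta=q^{-8},\qquad K=3N+2,\qquad \rho=8K+1 .$$

Let $\beta(r)=r^2(1-r)^2$ on $[0,1]$ and $\beta=0$ elsewhere.

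### A. Ordering the graph

Every planar graph has a visibility representation, computable in polynomial time [18, 19]. In it, the vertices are disjoint closed horizontal segments. Each edge is a vertical segment that joins the segments of its ends and meets no other vertex segment.

Number the vertices $1,\dots,N$ by increasing ordinate and the edges $e_1,\dots,e_{N'}$ by increasing abscissa, breaking ties arbitrarily. Call a vertex $c$ *alive at $e_i$* if it belongs to edges $e_{i'}$ and $e_{i''}$ with $i'\le i\le i''$. Then

$$e_i=\{a,b\},\ \ a<c<b\quad\Longrightarrow\quad c\text{ is not alive at }e_i,\tag{3.1}$$

since otherwise the segments of $c$ and $e_i$ would meet. We always write $e_i=\{a,b\}$ with $a<b$, and put $\ell_i=3(b-a)-2\ge1$.

### B. Nodes and slopes

Divide the interval $0\le s\le1$ into $M\le CN^2$ equal *stages*, in the following order. First come two idle stages, then $\ell_1$ stages belonging to $e_1$, one idle stage, $\ell_2$ stages belonging to $e_2$, one idle stage, and so on. Two idle stages follow those of the last edge. Let $r\in[0,1]$ be the relative position of $s$ in its stage. The *core* of a stage is the part where $\eta\le r\le1-\eta$. Put $\gamma(s)=q^{-3}\beta(r)$ in the stages of the edges, and $\gamma=0$ in idle stages.

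For each vertex $c$ we define an amplitude $A_c\in C^1[0,1]$. In the stages of $e_i$ it is $1$ if $c$ is alive at $e_i$, and $0$ otherwise. It is $0$ in the first and last stages. In the other idle stages it joins its two neighbouring values with the profile $3r^2-2r^3$. The set $I_c=\{A_c=1\}$ is an interval containing the stages of all edges at $c$.

In an idle stage the *nodes* are the integers $1,\dots,K$. In a stage of $e_i=\{a,b\}$ we omit those strictly between $3a+1$ and $3b-1$, which leaves a gap of length $\ell_i$. By (3.1), the integers $3c$ and $3c\pm1$ are nodes whenever $A_c(s)\ne0$.

Each node $p$ has a set of slopes $T_p(s)=\{\tau_p^-(s),\tau_p^+(s)\}$ with $\tau_p^-\le\tau_p^+$. We take $T_{3c}=\{\pm A_c\}$. In a stage of $e_i=\{a,b\}$ we take

$$T_{3a+1}=T_{3b-1}=\{\pm\gamma\},\qquad T_{3a-1}=\{f_a\gamma^2/\ell_i\},\qquad T_{3b+1}=\{f_b\gamma^2/\ell_i\},$$

where $f_c=1-2/\deg c\in[-1,1]$. All other sets are $\{0\}$. Throughout a core,

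$$\text{either}\quad\tau_p^+=\tau_p^-\quad\text{or}\quad\tau_p^+-\tau_p^-\ge q^{-20}.\tag{3.2}$$

A *selection* $\tau$ at $s$ is a choice of $\tau_p\in T_p(s)$ for every node. Let $H_\tau$ be the $C^1$ function on $[1,K]$ that is cubic between consecutive nodes and satisfies $H_\tau(p)=0$, $H_\tau'(p)=\tau_p$.

For $\sigma\in\{\pm1\}^N$ put $\Phi_\sigma=0$ in idle stages, and

$$\Phi_\sigma(s)=\frac{4\gamma^2}{\ell_i}\,(\sigma_a\sigma_b+f_a\sigma_a+f_b\sigma_b)\qquad\text{in the stages of }e_i=\{a,b\}.$$

Then $|\Phi_\sigma|\le q^{-6}$. Formula (3.4) below is the usual description of independent sets by an Ising energy with a field [2].

**Lemma 3.1.** *There is a piecewise polynomial $\Phi_0$, with $|\Phi_0|\le8K$, such that every selection at $s$ satisfies*

$$\int_1^K|H_\tau''|^2\ge\Phi_0(s)+\Phi_\sigma(s),\tag{3.3}$$

*where $\sigma_a=\tau_{3a}$ and $\sigma_b=\tau_{3b}$ in a stage of $\{a,b\}$. Equality holds in idle stages, and in a stage of $\{a,b\}$ when $\tau_{3a+1}=-\sigma_a\gamma$ and $\tau_{3b-1}=-\sigma_b\gamma$. For $\sigma\in\{\pm1\}^N$ and $S=\{c:\sigma_c=1\}$,*

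$$\int_0^1\Phi_\sigma\,ds=\frac{4q^{-6}}{630M}\,\big(4\kappa(S)+2N-N'\big).\tag{3.4}$$

*Proof.* Consecutive nodes $p,p'$ at distance $\ell$ contribute $\frac4\ell(\tau_p^2+\tau_p\tau_{p'}+\tau_{p'}^2)$ to the left side of (3.3). The sum of the square terms does not depend on the selection. Let $\Phi_0$ be this sum minus $8\gamma$. The mixed terms vanish in an idle stage. In a stage of $e_i=\{a,b\}$ their sum is

$$4\sigma_a\tau_{3a+1}+\frac4{\ell_i}\tau_{3a+1}\tau_{3b-1}+4\sigma_b\tau_{3b-1}+\frac{4\gamma^2}{\ell_i}(f_a\sigma_a+f_b\sigma_b).$$

For the stated choice this equals $-8\gamma+\Phi_\sigma$. Any other choice raises the sum of the first and third terms by at least $8\gamma$, and lowers the second by at most $8\gamma^2$. This proves (3.3).

The edge $e_i$ has $\ell_i$ stages and $\int_0^1\beta^2=1/630$. So the integral in (3.4) is $4q^{-6}/(630M)$ times

$$\sum_{\{a,b\}}\sigma_a\sigma_b+\sum_c(\deg c-2)\sigma_c=\sum_{\{a,b\}}(1+\sigma_a)(1+\sigma_b)-2\sum_c(1+\sigma_c)+2N-N' .$$

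The first two terms on the right give $4\kappa(S)$. □

### C. The obstacle and the target

We use new variables $(\xi,s,x')$ in $Q$. Here $\xi=x_1/d$, and $s=t/d$ in the parabolic case, $s=x_2$ in the elliptic case. The remaining space variables form $x'$. The volume element is $d_*\,d\xi\,ds\,dx'$, with $d_*=d^2$, respectively $d_*=d$.

Let $\chi(x')=\prod\beta(2x_i-\frac12)$, the product being over the components of $x'$, and let $\bar\chi=\int\chi^2dx'$. Let $X'$ be the cube where $\eta\le2x_i-\frac12\le1-\eta$ for all these components. On $X'$ we have $q^{-17n}\le\chi\le1$. If $Q$ is two-dimensional, then $x'$ is absent and $\chi=\bar\chi=1$.

For a number $\lambda>0$ put

$$h=\frac{\alpha\rho\lambda^2}{2Wd^4},\qquad U=\frac{\alpha\lambda^2d_*}{2d^4},\qquad\text{so that}\quad Wd_*=\frac{U\rho}h .\tag{3.5}$$

With each stage and each of its nodes $p$ we associate two boxes $F$, called *pads*, and polynomials $\pi_F$ on them:

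$$F=[p-h,p]\times\text{core}\times X',\qquad \pi_F=\chi(x')\,\tau_p^+(s)\,(\xi-p),$$

$$F=[p,p+h]\times\text{core}\times X',\qquad \pi_F=\chi(x')\,\tau_p^-(s)\,(\xi-p).$$

Let $Q_\delta$ be the set of points of $Q$ within distance $\delta$, in the original variables, of the boundary of $Q$ or of a pad. Then $|Q_\delta|\le CKM\delta$.

We choose $\lambda$, then a number $1/D$, then $\delta$, as powers of $1/q$ with exponents depending only on $n$, so that

$$h\le q^{-35n-41},\qquad D^2d^3\ge q^{35n}\Big(1+\frac1{hd}\Big),\qquad |Q_\delta|^{1/2}\le Uq^{-8}.\tag{3.6}$$

In particular $U\le Ch$. The pads have disjoint interiors and lie in the box

$$\Pi=\{\tfrac12\le\xi\le K+1,\ \ \eta/M\le s\le1-\eta/M,\ \ x'\in\operatorname{supp}\chi\}\subset Q .$$

We also require $2\delta$ to be smaller than $\operatorname{dist}(\Pi,\partial Q)$ and than every side of every pad.

If $F$ is a pad or $F=Q$, let $\theta_F$ be a product of one-dimensional piecewise polynomial $C^5$ cut-off functions with a fixed rational profile. It takes values in $[0,1]$, vanishes outside $F$, and equals $1$ at the points of $F$ whose distance from $\partial F$ is at least $\delta$. With $L^*$ the formal adjoint of $L$, define

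$$\psi=\lambda\Big(-D\theta_Q+\sum_{\text{pads }F}\theta_F(\pi_F+D)\Big),\qquad g=\theta_Q-L\psi,\qquad y_d=-\psi+\alpha L^*g .\tag{3.7}$$

Outside $Q_\delta$ we have $\psi=\lambda\pi_F$ on a pad $F$, and $\psi=-\lambda D$ off the pads.

For a state $y$ put $v=y+\psi\in Y$, so that $\{y=0\}=\{v=\psi\}$. Since $g$ and its gradient vanish on $\partial Q$, we have $(v,L^*g)=(Lv,g)$. Expanding the squares gives

$$\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|Ly+1\|^2=J_\psi+\tfrac12\|v\|^2+\tfrac\alpha2\|Lv\|^2+\alpha(Lv,1-\theta_Q),\tag{3.8}$$

where $J_\psi=\frac{\alpha^2}2\|L^*g\|^2+\frac\alpha2\|1-L\psi\|^2$.

For $s$ in a core and $x'\in X'$, let $R(s,x')$ be the number of nodes, those with $\tau_p^+=\tau_p^-$ being counted twice. Put $R=0$ elsewhere. Finally define

$$J_1=J_\psi-U\rho\iint R\,ds\,dx'+U\bar\chi\int_0^1\Phi_0\,ds,\qquad \Gamma=\frac{16\,U\bar\chi\,q^{-6}}{630M},\qquad J_0=J_1+\frac\Gamma4(2N-N').$$

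By (3.4),

$$J_1+U\bar\chi\int_0^1\Phi_\sigma\,ds=J_0+\Gamma\kappa(S).\tag{3.9}$$

All these functions are polynomials of bounded degree, with rational coefficients, on polynomially many boxes. Hence $y_d$, $J_0$ and $\Gamma$ can be computed exactly in polynomial time. Moreover $\|y_d\|_{C^1}$ and $\Gamma^{-1}$ are bounded by a fixed power of $q$.

## 4. Estimates of the cost

In this section the constants $C$ do not depend on $C_0$. Given a control, write $v=\lambda V(\xi,s,x')$. Put $V_\bullet=V_s$ in the parabolic case and $V_\bullet=V_{\xi s}$ in the elliptic case.

Sine series show that $\|\Delta v\|\ge\|v_{x_1x_1}\|$, and that $\|\Delta v\|^2\ge\|v_{x_1x_1}\|^2+\|v_{x_1x_2}\|^2$ if $n\ge2$. In the parabolic case $\|Lv\|^2\ge\|v_t\|^2+\|\Delta v\|^2$, since $v(0)=0$. In both cases, therefore,

$$\tfrac\alpha2\|Lv\|^2\ge U\iiint\big(V_{\xi\xi}^2+d^2V_\bullet^2\big)\,d\xi\,ds\,dx' .\tag{4.1}$$

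Let $Z$ be the union of $\{V=-D\}$ and of the sets $F\cap\{V=\pi_F\}$, and let $Z(s,x')$ be its section in $\xi$. Then $\{y=0\}\subset Z\cup Q_\delta$. Define

$$e(s,x')=\int_0^{1/d}V_{\xi\xi}^2\,d\xi+\rho R(s,x')-\frac\rho h\,|Z(s,x')| .$$

Suppose $J(u)\le J_\psi+1$. Then (2.3) and (3.8) give $\|Lv\|\le C$, so the last term in (3.8) is at least $-C|Q_\delta|^{1/2}$. By (3.5), (3.6) and (4.1),

$$J(u)\ge J_\psi+U\Big(\iint(e-\rho R)\,ds\,dx'+d^2\iiint V_\bullet^2-Cq^{-8}\Big).\tag{4.2}$$

For $x'\in X'$ put $\hat V=V/\chi$, $\hat e=e/\chi^2$ and $\hat\rho=\rho/\chi^2$. For other $x'$ the hats have no effect. Always $\rho\le\hat\rho\le q^{35n}$. Primes denote derivatives in $\xi$.

**Lemma 4.1.** *For almost every $(s,x')$ we have $e\ge0$. If moreover $s$ is in a core, $x'\in X'$ and $\hat e<\hat\rho$, there is a selection $\tau$ at $s$ such that*

$$|\hat V(p)|+|\hat V'(p)-\tau_p|\le2q^{-20}\quad\text{at every node }p,\tag{4.3}$$

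$$\hat e\ge\int_1^K|H_\tau''|^2+\int_1^K|(\hat V-H_\tau)''|^2-q^{-8}.\tag{4.4}$$

*Proof.* For almost every $(s,x')$ we have $\hat V\in H^2\cap H^1_0(0,1/d)$. Let $E=\int|\hat V''|^2$. Then $|\hat V|^2\le Ed^{-3}$. If $V$ takes the value $-D$, it follows that $E\ge D^2d^3$. Since $|Z|\le1/d$, (3.6) then gives $\hat e\ge\hat\rho$. So assume that this value is not taken. Then $Z$ lies in the pads and $|Z|\le2Kh$.

Call a pad *touched* if it meets $Z(s,x')$ in a set of positive length. A touched pad with slope $\tau_p^\pm$ contains a point where

$$\hat V=\tau_p^\pm(\xi-p),\qquad\hat V'=\tau_p^\pm .\tag{4.5}$$

Suppose that both pads of a node with $\tau_p^+\ne\tau_p^-$ are touched. By (3.2) and (3.6), $E\ge q^{-40}/(2h)\ge(2K+1)\hat\rho$, and again $\hat e\ge\hat\rho$.

In the remaining case every node makes a nonnegative contribution to $R-|Z|/h$, and a node with no touched pad contributes at least $1$. Thus $\hat e\ge E\ge0$. If $\hat e<\hat\rho$, then $E<\hat\rho$ and every node has a touched pad. Let $\tau_p$ be its slope. Now (4.3) follows from (4.5), because $(hE)^{1/2}\le q^{-20}$.

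Between consecutive nodes,

$$\int H_\tau''(\hat V-H_\tau)''=\big[H_\tau''(\hat V-H_\tau)'-H_\tau'''(\hat V-H_\tau)\big],$$

with $|H_\tau''|\le6$ and $|H_\tau'''|\le12$. By (4.3) the sum of these terms has modulus at most $CKq^{-20}$. This gives (4.4). □

The next lemma shows that the sign stored at a vertex cannot change with $s$. It rests on the familiar balance between a double well potential and a gradient term [16]. Let $\zeta$ be the cubic polynomial such that $\int_0^1H\zeta=H'(0)$ for every polynomial $H$ of degree at most three. For fixed $x'\in X'$ put

$$z_c(s)=\int_0^1\hat V(3c+\xi,s)\,\zeta(\xi)\,d\xi,\qquad \Lambda=\int_0^1(\hat e-\Phi_0)\,ds+d^2\int_0^1\!\!\int_0^{1/d}\hat V_\bullet^2\,d\xi\,ds .$$

**Lemma 4.2.** *For almost every $x'\in X'$ the following holds. If $\Lambda\le2q^{-6}$, there is $\sigma\in\{\pm1\}^N$ such that $\sigma_cz_c\ge\frac14$ on $I_c$ for all $c$, and*

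$$\Lambda\ge\int_0^1\Phi_\sigma\,ds-CKq^{-8}.\tag{4.6}$$

*Proof.* For almost every $x'$ we have $z_c\in H^1(0,1)$ and

$$|\dot z_c(s)|^2\le C\int\hat V_\bullet^2\,d\xi .\tag{4.7}$$

In the elliptic case this follows by an integration by parts in $\xi$, since $\int_0^1\zeta=0$.

Let $\Sigma$ consist of the points of $[0,1]$ outside the cores and the null set excluded in Lemma 4.1. Then $|\Sigma|=2q^{-8}$, and $\hat e-\Phi_0\ge-8K$ a.e. on $\Sigma$.

Let $B$ be the set of those $s\notin\Sigma$ for which one of the following holds:

(a) $\hat e\ge\hat\rho$;

(b) $\hat e<\hat\rho$, and $|z_c(s)-\tau_{3c}|\ge\frac12$ for some $c$ with $s\in I_c$.

In (b), $\tau$ is the selection of Lemma 4.1. Thus $\tau_{3c}=\pm1$ is the sign of $\hat V'(3c)$, and $B$ is measurable.

In case (a), $\hat e-\Phi_0\ge1$. In case (b), $H_\tau$ is a cubic on $[3c,3c+1]$, so

$$z_c-\tau_{3c}=\int_0^1(\hat V-H_\tau)(3c+\xi)\,\zeta(\xi)\,d\xi .$$

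By Taylor's formula at $3c$ and (4.3), the second integral in (4.4) is then bounded below by a positive absolute constant. Using (3.3) and $|\Phi_\sigma|\le q^{-6}$, we find an absolute constant $c_*>0$ such that

$$\hat e-\Phi_0\ge c_*\ \text{ on }B,\qquad \hat e-\Phi_0\ge-2q^{-6}\ \text{ outside }B\cup\Sigma .\tag{4.8}$$

Hence $\Lambda\le2q^{-6}$ implies $c_*|B|+d^2\iint\hat V_\bullet^2\le5q^{-6}$. Since $d^2=q^{-8}$, this and (4.7) give

$$|B\cup\Sigma|\le Cq^{-6},\qquad\int_0^1\dot z_c^{\,2}\,ds\le Cq^2 .$$

As $|I_c|\ge1/M$, every $s\in I_c$ lies within $Cq^{-6}$ of some $s_1\in I_c\setminus(B\cup\Sigma)$. There $|z_c(s_1)|>\frac12$, while $|z_c(s)-z_c(s_1)|\le Cq^{-2}$ by the Cauchy–Schwarz inequality. So $|z_c|\ge\frac14$ on $I_c$, and $z_c$ has a constant sign $\sigma_c$ on this interval.

It follows that $\tau_{3c}=\sigma_c$ on $I_c\setminus(B\cup\Sigma)$. By (4.4) and (3.3), $\hat e-\Phi_0\ge\Phi_\sigma-q^{-8}$ outside $B\cup\Sigma$. By (4.8) the same holds on $B$. The set $\Sigma$ contributes an error of at most $CKq^{-8}$, and (4.6) follows. □

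**Lemma 4.3.** *For every $\sigma\in\{\pm1\}^N$ there is a control $u^\sigma$ with*

$$J(u^\sigma)\le J_1+U\Big(\bar\chi\int_0^1\Phi_\sigma\,ds+CN^Cq^{-8}\Big).\tag{4.9}$$

*For this control, $z_c$ has the sign $\sigma_c$ on $I_c$.*

*Proof.* Take the selection with $\tau_{3c}=\sigma_cA_c$ for which equality holds in (3.3). Let $\tilde H(\cdot,s)$ be the $C^1$ function that equals $\tau_p(\xi-p)$ for $|\xi-p|\le h$ at every node, is cubic between these intervals, and vanishes outside $[1,K]$. Put $\tilde H=0$ for $s>1$. The end points and end data of its cubic pieces differ by $O(h)$ from those of $H_\tau$. Therefore $z_c=\sigma_c+O(h)$ on $I_c$ when $\hat V=\tilde H$, and

$$\int|\tilde H''|^2\,d\xi\le\Phi_0+\Phi_\sigma+CKh .\tag{4.10}$$

In each stage $\tilde H$ is a sum of products $\tau_p(s)\phi_p(\xi)$. The factor $\phi_{3c}$ is the same in all stages where $A_c\not\equiv0$, since $3c\pm1$ are nodes there. All other slopes vanish, with their first derivatives, at the ends of each stage. Hence $V=\chi\tilde H$ is of class $C^{1,1}$ and is supported in $\Pi$. Its derivatives up to order two are bounded by $CN^C$.

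Put $v=\lambda V$. On a pad, $V\ge\pi_F$ because $\tau_p^-\le\tau_p\le\tau_p^+$, and $\psi\le\lambda\pi_F$. On the rest of $\Pi$, $\psi=-\lambda D\le v$. Outside $\Pi$, $\psi\le0=v$. So $y=v-\psi\ge0$.

Let $Z_1$ be the union of the pads on which $V\equiv\pi_F$, with $Q_\delta$ removed. Then $y=0$ on $Z_1$. Define $w=w_01_{Z_1}$ and $u^\sigma=Ly+1-w$. By (3.5) and (3.6),

$$W|Z_1|\ge U\rho\iint R\,ds\,dx'-CUq^{-8}.\tag{4.11}$$

We estimate the other terms in (2.3) and (3.8). We have $(Lv,1-\theta_Q)=0$ and $\|v\|^2\le UCN^Cd^4$. The function $\lambda^{-1}d^2Lv$ equals

$$-V_{\xi\xi}+dV_s-d^2\Delta_{x'}V\qquad\text{or}\qquad-V_{\xi\xi}-d^2V_{ss}-d^2\Delta_{x'}V$$

in the parabolic and elliptic cases respectively. Since $V$ has compact support, $\iiint V_sV_{\xi\xi}=0$. In both cases, then,

$$\tfrac\alpha2\|Lv\|^2\le U\Big(\iiint V_{\xi\xi}^2+CN^Cd^2\Big).\tag{4.12}$$

Finally, $w$ vanishes unless $x_1$ lies in a set of length at most $2Kh$. The integral of $\varphi^2$ over the corresponding part of $\Omega$ is at most $2Kh\int_\Omega|\partial_1\varphi|^2$, for $\varphi\in H^1_0(\Omega)$. Hence

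$$\|w\|_*^2\le2Kh\|w\|^2\le(2Kh)^2d_*\le UCN^Ch .$$

Together with (4.10)–(4.12), these bounds prove (4.9). □

*Proof of Theorem 2.2.* By the choice of $q$, every error $UCN^Cq^{-8}$ below is at most $\Gamma/8$.

Lemma 4.3 and (3.9) give $\inf J\le J_0-\Gamma\iota(G)+\Gamma/8$. Since $U\le Ch$, the lemma also gives $\inf J<J_\psi+1$. For the lower bound we may therefore use (4.2). For almost every $x'\in X'$,

$$\Lambda\ge\min_\sigma\int_0^1\Phi_\sigma\,ds-CKq^{-8}.$$

This is Lemma 4.2 if $\Lambda\le2q^{-6}$, and it follows from $|\Phi_\sigma|\le q^{-6}$ otherwise. Multiply by $\chi^2$ and integrate over $X'$, noting that $0\le\bar\chi-\int_{X'}\chi^2\le Cq^{-8}$. For $x'\notin X'$ and for $s>1$ use $e\ge0$. Then (4.2) yields

$$J(u)\ge J_1+U\Big(\bar\chi\min_\sigma\int_0^1\Phi_\sigma\,ds-CKq^{-8}\Big),$$

and (2.1) follows from (3.9).

Now let $Q$ be two-dimensional. We have $0\le w\le|1-u|$, and $Y$ is compactly embedded in $L^2(Q)$. Passing to the limit in (1.1), we see that weak convergence of controls implies strong convergence of states and weak convergence of reactions in $L^2(Q)$. So $J$ is weakly sequentially lower semicontinuous, and the set

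$$\mathcal U=\{u:\ J(u)\le J_1+\tfrac32Uq^{-6}\}$$

is weakly sequentially compact. On $\mathcal U$ we have $J\le J_\psi+1$, and (4.2) gives $\Lambda\le2q^{-6}$.

The functions $u\mapsto\int_{I_c}z_c\,ds$ are weakly sequentially continuous. By Lemma 4.2 their moduli are at least $1/(4M)$ on $\mathcal U$. Their signs thus divide $\mathcal U$ into $2^N$ disjoint, relatively open, weakly sequentially compact sets $\mathcal U_\sigma$. By Lemma 4.3, $u^\sigma\in\mathcal U_\sigma$.

Let $u_S$ minimize $J$ on $\mathcal U_\sigma$, where $S=\{c:\sigma_c=1\}$. A control close to $u_S$ either belongs to $\mathcal U_\sigma$ or lies outside $\mathcal U$. In both cases its cost is at least $J(u_S)$, so $u_S$ is a local minimizer. Estimate (2.2) follows from (4.2), (4.6), (4.9) and (3.9). □

## 5. Special cases

### A. The classical problem

Take $k=\nu=\mu=0$. By Theorem 2.1, the tracking problem for the obstacle problem is NP-hard for every fixed rational $\alpha>0$, as soon as there are two independent variables. Unless $\mathrm P=\mathrm{NP}$, this condition cannot be dropped.

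**Proposition 5.1.** *Let $Q=(0,1)$, $Ly=-y''$, $Y=H^2\cap H_0^1$ and $k=\nu=\mu=0$. For a target of size $m$, the value $\inf J$ can be computed within $1/m$ in time polynomial in $m$.*

*Proof.* Here $h$ denotes the width of a uniform mesh, $\phi_i$ are the hat functions and $y_h=\sum y_i\phi_i$. Minimize $\frac12\|y_h-y_d\|^2+\frac\alpha2h\sum u_i^2$ subject to

$$h^{-2}(2y_i-y_{i-1}-y_{i+1})=u_i-1+w_i,\qquad y_i\ge0,\quad w_i\ge0,\quad y_iw_i=0 .$$

In both this problem and (VI), comparison with the zero control lets us restrict attention to controls of norm at most $Cm$.

Given $u$, put $u_i=(u,\phi_i)/h$. Then $h\sum u_i^2\le\|u\|^2$, and $y_h$ is the finite element approximation of $y$. Falk's estimate [10] gives $\|y-y_h\|_{H^1}\le Ch(1+\|u\|)$. Conversely, given $(u_i)$, take the step function equal to $u_i$ on the interval of length $h$ centred at $ih$, and to zero elsewhere. Its squared norm is $h\sum u_i^2$. It is within $Cmh$ in $H^{-1}$ of the measure with masses $hu_i$ at the mesh points, so its state is within $Cmh$ of $y_h$. Thus the two optimal values differ by at most $Cm^2h$.

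Round each $y_i\in[0,Cm]$ down to a multiple of $h^3$ and keep $w_i$. This changes $u_i$ by at most $2h$ and the cost by at most $Cmh$. After minimization over the $w_i$, the cost is a sum of terms that each involve at most three consecutive $y_i$. Dynamic programming minimizes it over the rounded values in time polynomial in $m$ and $1/h$. Take $1/h$ to be a large constant multiple of $m^3$. □

**Remark 1.** Fix $j\ge1$. With cut-off functions of class $C^{j+4}$, the target of Theorem 2.2 has a polynomially bounded $C^j$ norm. For $k=0$, multiplying the load and the target by a positive number multiplies $\inf J$ by its square. So hardness at inverse polynomial accuracy persists for targets in the unit ball of $C^j$, if the load may be any constant in $[-1,0)$.

### B. The variational inequality approach

Consider the approximating problem $(P_\varepsilon)$ of [17] for the parabolic problem (P). Its multiplier, multiplied by $-\varepsilon$, is our reaction. So $(P_\varepsilon)$ is (VI) with $k=\nu=0$ and $\mu=\varepsilon^{-2}$. The variant in Remark 3 of [17] has $k=\mu=0$ and $\nu=\varepsilon^{-2}$.

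**Corollary 5.2.** *Fix a rational $\varepsilon>0$ and one of these two problems.*

(i) *For every $n\ge1$, computing its optimal value within $1/m$ for targets of size $m$ is NP-hard.*

(ii) *If $n=1$, then for every $j\ge1$ there is a target, of $C^1$ norm polynomial in $j$, for which it has at least $4^j-3^j$ local minimizers that are not global.*

(iii) *If $\alpha\|w\|_{L^1(Q)}$ is added to its cost, then for every target its only local minimizer is the solution of* (P).

*Proof.* Parts (i) and (iii) are cases of Theorem 2.1. For (ii), apply Theorem 2.2 to $j$ disjoint edges. Exactly $3^j$ of the $4^j$ sets $S$ minimize $\kappa$. For the others, (2.1) and (2.2) give $J(u_S)\ge\inf J+3\Gamma/4$. □

**Remark 2.** This is consistent with the convergence theorem of [17], which concerns global minimizers for fixed data as $\varepsilon\to0$. Here $\varepsilon$ is fixed and the target varies. Our lower bounds are worst case results at inverse polynomial accuracy. They do not cover a fixed accuracy, or the smoothed problems of [17] with a fixed smoothing parameter.

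## References

1. Ahmad Ali A., Deckelnick K., Hinze M. (2020) Global minima for optimal control of the obstacle problem, ESAIM Control Optim. Calc. Var. 26.
2. Barahona F. (1982) On the computational complexity of Ising spin glass models, J. Phys. A 15: 3241–3253.
3. Barbu V. (1984) Optimal Control of Variational Inequalities, Pitman, Boston.
4. Blomeyer S., Christof C. (2026) Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979.
5. Brézis H. (1972) Problèmes unilatéraux, J. Math. Pures Appl. 51: 1–168.
6. Christof C. (2019) Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities, SIAM J. Control Optim. 57: 192–218.
7. Christof C., Hafemeyer D. (2022) On the nonuniqueness and instability of solutions of tracking-type optimal control problems, Math. Control Relat. Fields 12: 421–431.
8. Christof C., Wachsmuth G. (2021) On second-order optimality conditions for optimal control problems governed by the obstacle problem, Optimization 70: 2247–2287.
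9. Christof C., Wachsmuth G. (2023) Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control, SIAM J. Control Optim. 61; arXiv:2112.12018.
10. Falk R.S. (1974) Error estimates for the approximation of a class of variational inequalities, Math. Comp. 28: 963–971.
11. Garey M.R., Johnson D.S., Stockmeyer L. (1976) Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1: 237–267.
12. Hansen P., Jaumard B., Savard G. (1992) New branch-and-bound rules for linear bilevel programming, SIAM J. Sci. Statist. Comput. 13: 1194–1217.
13. Mignot F. (1976) Contrôle dans les inéquations variationnelles elliptiques, J. Funct. Anal. 22: 130–185.
14. Mignot F., Puel J.P. (1984) Optimal control in some variational inequalities, SIAM J. Control Optim. 22: 466–476.
15. Miura T. (2016) Singular perturbation by bending for an adhesive obstacle problem, Calc. Var. Partial Differential Equations 55.
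16. Modica L., Mortola S. (1977) Un esempio di Γ-convergenza, Boll. Un. Mat. Ital. B 14: 285–299.
17. Neittaanmäki P., Tiba D. (1986) A variational inequality approach to constrained control problems, Preprint 51, Department of Mathematics, University of Jyväskylä.
18. Rosenstiehl P., Tarjan R.E. (1986) Rectilinear planar layouts and bipolar orientations of planar graphs, Discrete Comput. Geom. 1: 343–353.
19. Tamassia R., Tollis I.G. (1986) A unified approach to visibility representations of planar graphs, Discrete Comput. Geom. 1: 321–341.
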